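\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\dd{\,\mathrm{d}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}}
\def\ttheta{\boldsymbol{\theta}}
\def\PP{\mathcal{P}}
\def\VV{\mathcal{V}}
\def\one{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\gn}[1]{\Vert\nabla #1\Vert_{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Generalised Score Matching without Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
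Generalised score matching is justified by an integration by parts, under a boundary condition that involves the unknown data density. We determine the weights $D$ for which no such condition is needed. The loss is proper whenever the expected losses are finite if and only if $-\nabla\cdot D\nabla+V$ is essentially self-adjoint for every continuous $V\ge0$. A weaker and a stronger form of propriety correspond to Markov uniqueness and to geodesic completeness. When $D$ is the inverse Hessian of a convex function, we give an integral test in terms of the Bregman divergence to the boundary. Every barrier that tends to infinity at the boundary passes it, on every convex domain. For barriers built from the slacks $s_k$ of a polytope, we decide all three properties exactly. The thresholds are the entropic barrier, the square-root barrier $-\sum_k\sqrt{s_k}$ and the logarithmic barrier. In particular, under the usual moment conditions, the square-root barrier is consistent for every well-specified exponential family, and the entropic barrier is not.
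\end{abstract}

\section{Introduction}
Many statistical models are specified only up to a normalising constant. \emph{Score matching} \citep{hyv05} fits such models by comparing gradients of log densities, and an integration by parts turns the comparison into a loss that can be averaged over a sample. On a constrained domain, the gradients are weighted by a matrix $D(\xx)$ that is meant to suppress the boundary term \citep{hyv07,yu19,yu22,liu22}.

Shetty, Mahajan and Seelamantula \citep{sms} take $D$ to be the inverse Hessian of a convex barrier. They prove that the loss is a proper scoring rule relative to the densities that satisfy a boundary condition, and they use the same condition to identify the limit of the estimator with the true parameter. They show that the condition cannot be dropped for the constant weight, and they caution that a weight which vanishes at the boundary need not satisfy it.

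The condition concerns the behaviour of the data density at the edge of its support, which the statistician does not know. The barrier, on the other hand, is chosen freely. We therefore ask: \emph{which weights, and in particular which barriers, make the boundary condition unnecessary for all densities at once?}

\subsection{Contributions}
We consider three forms of propriety. They assume, respectively, that the data density has finite weighted Fisher information, that it has finite expected loss, and nothing at all. Table~\ref{tab} summarises the answers.
\begin{enumerate}[leftmargin=*]
\item \textbf{Exact criteria for general weights.} Each form is equivalent to a property of $D$ alone (Theorem~\ref{thm:general}). The second form is propriety in the usual sense. It holds if and only if $-\nabla\cdot D\nabla+V$ is essentially self-adjoint for all continuous $V\ge0$.
\item \textbf{A test for barriers on any convex domain.} The first form holds whenever the gradient of the barrier blows up at the boundary. The second holds whenever the barrier itself blows up, and more generally under an integral test (Theorem~\ref{thm:barrier}). No self-concordance, bound on the Hessian or regularity of the boundary is required.
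\item \textbf{Three sharp thresholds.} For slack barriers on any polyhedron without lines, each form is decided by one-dimensional integrals (Theorem~\ref{thm:poly}). The two barriers used in the main experiments of \citep{sms} are the thresholds for the first and third forms. The threshold for the second lies halfway between them.
\end{enumerate}
The same criteria are necessary and sufficient for consistency over all exponential families (Corollary~\ref{cor:exp}). The reduction to recurrence in Proposition~\ref{prop:dich}, and parts (a) and (c) of Theorem~\ref{thm:general}, adapt classical potential theory. The main work lies in Theorem~\ref{thm:general}(b) and Section~\ref{sec:barrier}. All proofs are in the appendix.

\begin{table}[ht]
\centering
\caption{When the boundary condition can be dropped. The last two columns refer to the barrier $\sum_k\omega(s_k)$ on a bounded polytope.}
\label{tab}
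\smallskip
\small
\begin{tabular}{@{}lllll@{}}
\toprule
 & Data density & Criterion on $D$ & General $\omega$ & $\omega''(s)=s^{\kappa-2}$\\
\midrule
(P1) & finite information & Markov uniqueness & $\int_0^1\omega''=\infty$ & $\kappa\le1$ (entropic)\\[2pt]
(P2) & finite expected loss & self-adjointness for all $V\ge0$ & $\int_0^1(\omega')^2=\infty$ & $\kappa\le\frac12$ (square root)\\[2pt]
(P3) & arbitrary & geodesic completeness & $\int_0^1\sqrt{\omega''}=\infty$ & $\kappa\le0$ (logarithmic)\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation}
The domain $\Omega\subset\R^d$ is non-empty, open and convex. Unless indicated otherwise, integrals are over $\Omega$ with respect to Lebesgue measure, and compact support means compact support in $\Omega$. A \emph{weight} is a $C^2$ map $D$ from $\Omega$ to the symmetric positive-definite matrices. We write $\norm{\boldsymbol v}_D^2=\boldsymbol v^\top D\boldsymbol v$, $f_\pm=\max(\pm f,0)$ and
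\[
Lf=\nabla\cdot(D\nabla f).
\]
The Hilbert space $W$ consists of the $f\in H^1_{\rm loc}(\Omega)$ with $\norm{f}_W^2=\int (f^2+\gn f^2)<\infty$, and $W_0$ is the closure of $C_c^\infty(\Omega)$ in $W$. The set of positive $C^2$ probability densities on $\Omega$ is $\PP$, and $\E_p$ denotes expectation under $p$.

\section{Background and Related Work}
For a positive $C^2$ function $q$, normalised or not, the generalised score matching loss is
\begin{equation}\label{eq:S}
S(\xx;q)=\frac12\gn{\log q}^2+L\log q=\frac{2L\sqrt q}{\sqrt q}.
\end{equation}
The method rests on the identity
\begin{equation}\label{eq:id}
\E_p\big[S(\xx;q)-S(\xx;p)\big]=\frac12\E_p\Big[\norm{\nabla\log q-\nabla\log p}_D^2\Big].
\end{equation}
For $p,q\in\PP$, the right-hand side vanishes only if $q=p$, so \eqref{eq:id} gives strict propriety.

On $\R^d$, Hyv\"arinen \citep{hyv05} obtains \eqref{eq:id} assuming that $p\nabla\log q$ vanishes at infinity. Analogous hypotheses appear for the orthant \citep{hyv07,yu19}, for general domains \citep{yu22}, for matrix weights \citep{barp} and for local scoring rules on an interval \citep{parry}. Proposition~4.1 of \citep{sms} assumes that the normal component of $pD\nabla\log q$ tends to zero at $\partial\Omega$, together with moment conditions. These are sufficient conditions on the triple $(p,q,D)$. We seek necessary and sufficient conditions on $D$.

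The analytic properties that arise have a long history. Integration by parts on complete manifolds goes back to Gaffney \citep{gaffney}, and its relation to recurrence is described in \citep{lyons,grig}. The condition $W=W_0$ is known as Markov uniqueness \citep{rs}. Essential self-adjointness of degenerate diffusion operators is studied in \citep{nenciu,robinson}. For $C^2$ domains and asymptotically isotropic weights of order $\operatorname{dist}(\xx,\partial\Omega)^\gamma$, with bounds on their derivatives, Robinson \citep{robinson} shows that $\gamma>3/2$ is sufficient and $\gamma\ge3/2$ necessary. Pigola, Valtorta and Veronelli \citep{pvv} study $L^2$ positivity preservation, of which condition (ii) in Theorem~\ref{thm:general} is a form. They prove it for manifolds with finitely many ends, each $q$-parabolic for some $q>4$, and for complete manifolds with a compact set of Minkowski codimension four removed. Our exponent $\kappa=1/2$ matches these critical values. The equivalence with propriety and the criteria for arbitrary inverse Hessian weights are, to our knowledge, new.

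\paragraph{Further related work.}
The expression $\Delta\sqrt q/\sqrt q$ also appears in Stein's unbiased estimate of risk \citep{stein}, and Proposition~\ref{prop:dich} is an analogue of Brown's link between admissibility and recurrence \citep{brown}. For an inverse Hessian weight, $L$ is a linearised Monge--Amp\`ere operator \citep{cg} in Legendre coordinates, up to a positive factor. Identities \eqref{eq:mirror} and \eqref{eq:breg} below are standard in that setting.

\section{Propriety without Boundary Conditions}
Define three classes of data densities:
\[
\PP_1=\big\{p\in\PP:\E_p\gn{\log p}^2<\infty\big\},\qquad
\PP_2=\big\{p\in\PP:\E_p|S(\xx;p)|<\infty\big\},\qquad \PP_3=\PP.
\]
For $j\in\{1,2,3\}$, we say that $D$ has property (P$j$) if
\[
\E_p\big[S(\xx;q)-S(\xx;p)\big]\ge0
\]
for all $p\in\PP_j$ and $q\in\PP$ such that the difference is $p$-integrable. Thus (P2) says that $S$ is proper whenever both expected losses are finite.

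We first consider a single density. Call $p\in\PP$ \emph{recurrent} if there are compactly supported Lipschitz functions $\chi_n:\Omega\to[0,1]$ with $\chi_n\to1$ almost everywhere and $\E_p\gn{\chi_n}^2\to0$.

\begin{proposition}\label{prop:dich}
Let $p\in\PP$.
\begin{enumerate}[label=(\alph*)]
\item If $p$ is recurrent, then \eqref{eq:id} holds for every positive $C^2$ function $q$ for which the left-hand side is defined in $[-\infty,\infty]$.
\item If $p$ is not recurrent, there is $q\in\PP$ such that $S(\cdot\,;q)-S(\cdot\,;p)$ is non-positive, compactly supported and not identically zero.
\end{enumerate}
Consequently, {\rm(P$j$)} holds if and only if every $p\in\PP_j$ is recurrent.
\end{proposition}

In case (b), a false report does at least as well as the truth at every outcome. We now characterise the weights that exclude this case.

\begin{theorem}\label{thm:general}
Let $D$ be a weight.
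\begin{enumerate}[label=(\alph*)]
\item {\rm(P1)} holds if and only if $W=W_0$.
\item The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item {\rm(P2)} holds.
\item The only locally Lipschitz $h\ge0$ in $L^2(\Omega)$ with $Lh\ge h$ weakly is $h=0$.
\item For every continuous $V:\Omega\to[0,\infty)$, the operator $-L+V$ with domain $C_c^\infty(\Omega)$ is essentially self-adjoint in $L^2(\Omega)$.
\end{enumerate}
\item {\rm(P3)} holds if and only if $\Omega$ is complete in the Riemannian metric $D^{-1}$.
\end{enumerate}
Moreover, {\rm(P3)} implies {\rm(P2)}, and {\rm(P2)} implies {\rm(P1)}.
\end{theorem}

\begin{remark}
Under (P2), taking $q\equiv1$ in \eqref{eq:id} shows that $\PP_2\subset\PP_1$. Finiteness of the weighted Fisher information is then a conclusion, and need not be assumed.
\end{remark}

\section{Analysis for Barrier Weights}\label{sec:barrier}
Let $\phi\in C^4(\Omega)$ have positive-definite Hessian $H$, and take $D=H^{-1}$. We extend $\phi$ to $\overline\Omega$ by lower semicontinuity, allowing the value $+\infty$. Write $\yy=\nabla\phi(\xx)$. For $F\in C^2$, the chain rule gives $D\nabla(F(\yy))=(\nabla F)(\yy)$, and hence
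\begin{equation}\label{eq:mirror}
L\big(F(\yy)\big)=\sum_{i,j}H_{ij}\,(\partial_{ij}F)(\yy),\qquad
\gn{(F(\yy))}^2=\sum_{i,j}H_{ij}\,(\partial_iF\,\partial_jF)(\yy).
\end{equation}
The Bregman divergence $B(\zz,\xx)=\phi(\zz)-\phi(\xx)-\nabla\phi(\xx)^\top(\zz-\xx)$ satisfies, for $\zz\in\Omega$,
\begin{equation}\label{eq:breg}
D\nabla_{\xx}B(\zz,\xx)=\xx-\zz,\qquad L_{\xx}B(\zz,\xx)=d.
\end{equation}
So $B$ plays for $L$ the part that half the squared distance plays for the Laplacian, however irregular $H$ may be. We use it to build cut-off functions $\chi$ with an upper bound on $L\chi$. Define
\[
\rho(\xx)=\inf_{\zz\in\partial\Omega}B(\zz,\xx),\qquad
\VV_R(c)=\operatorname{Vol}\{\xx\in\Omega:\norm{\xx}\le R,\ \rho(\xx)\le c\},
\]
with the conventions $\inf\emptyset=\infty$ and $c/0=\infty$.

\begin{theorem}\label{thm:barrier}
Let $D=H^{-1}$ on a bounded or unbounded convex domain.
\begin{enumerate}[label=(\alph*)]
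\item If $\norm{\nabla\phi}$ tends to infinity at every point of $\partial\Omega$, then {\rm(P1)} holds.
\item {\rm(P2)} holds if
\begin{equation}\label{eq:test}
\int_0^1\frac{c\dd c}{\VV_R(c)}=\infty\qquad\text{for every }R>0.
\end{equation}
In particular, it holds if $\phi$ tends to infinity at every point of $\partial\Omega$, and for every $\phi$ if $\Omega=\R^d$.
\end{enumerate}
\end{theorem}

\begin{remark}
Nothing is assumed at spatial infinity. By Theorem~\ref{thm:general}(b), the operator $\nabla\cdot H^{-1}\nabla$ on $\R^d$ is therefore essentially self-adjoint for every such $\phi$, with no growth restriction on its coefficients.
\end{remark}

Both parts of Theorem~\ref{thm:barrier} are exact for slack barriers. Let $\Omega=\{\xx:s_k(\xx)>0,\ 1\le k\le m\}$, where the $s_k$ are affine, their gradients span $\R^d$, and no inequality is redundant.

\begin{theorem}\label{thm:poly}
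Let $\phi=\sum_k\omega(s_k)$, where $\omega\in C^4(0,\infty)$ and $\omega''>0$.
\begin{enumerate}[label=(\alph*)]
\item {\rm(P1)} holds if and only if $\int_0^1\omega''=\infty$.
\item {\rm(P2)} holds if and only if $\int_0^1(\omega')^2=\infty$, and if and only if \eqref{eq:test} holds.
\item {\rm(P3)} holds if and only if $\int_0^1\sqrt{\omega''}=\infty$ and, when $\Omega$ is unbounded, also $\int_1^\infty\sqrt{\omega''}=\infty$.
\end{enumerate}
\end{theorem}

The power barriers of \citep{sms} have $\omega''(s)=s^{\kappa-2}$, which gives the last column of Table~\ref{tab}. On the orthant, the weight $\operatorname{diag}(x_i^\gamma)$ of \citep{yu19} has (P1) exactly when $\gamma\ge1$ and (P2) exactly when $\gamma\ge3/2$. It has (P3) only for $\gamma=2$, the choice made in \citep{hyv07}.

\begin{remark}
By concentrating $\omega''$ on very short intervals, one can have $\omega(0+)=\infty$ while $\int_0^1\sqrt{\omega''}$ is arbitrarily small. Even the special case in Theorem~\ref{thm:barrier}(b) is therefore not a consequence of completeness.
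\end{remark}

\section{Analysis for the Exponential Family}
Let $p_{\ttheta}\propto\exp(\ttheta^\top\boldsymbol t+\beta)$ with $\boldsymbol t,\beta\in C^2$. Then $S(\xx;p_{\ttheta})=\frac12\ttheta^\top\Gamma\ttheta+\boldsymbol g^\top\ttheta+S(\xx;e^\beta)$, where
\[
\Gamma_{ij}=\nabla t_i^\top D\nabla t_j,\qquad g_i=Lt_i+\nabla t_i^\top D\nabla\beta.
\]
Given $N$ i.i.d.\ observations from $p=p_{\ttheta^*}$, the estimator is $\hat\ttheta_N=-\Gamma_N^{-1}\boldsymbol g_N$, where $\Gamma_N$ and $\boldsymbol g_N$ are sample averages. It converges almost surely to $-(\E_p\Gamma)^{-1}\E_p\boldsymbol g$ under the following assumption.
\begin{enumerate}[label=(M)]
\item $\E_p\norm\Gamma$ and $\E_p\norm{\boldsymbol g}$ are finite, and $\E_p\Gamma\succ0$.
\end{enumerate}

\begin{corollary}\label{cor:exp}
A weight has {\rm(P$j$)} if and only if $\hat\ttheta_N\to\ttheta^*$ almost surely for every exponential family and every $p_{\ttheta^*}\in\PP_j$ that satisfy {\rm(M)}.
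\end{corollary}

For a well-specified model, assumptions (A9) and (A10) of \citep{sms} amount to (M) together with $p\in\PP_2$. Hence the boundary hypotheses can be deleted from their consistency result, Corollary~5.1, exactly for the weights with (P2). The next two examples are verified in Appendix~\ref{app:ex}.

\paragraph{The entropic barrier can be inconsistent.}
Take the entropic barrier on the simplex polytope $\{x_i>0,\ \sum_ix_i<1\}$, so that $y_1=\log\big(x_1/(1-\sum_ix_i)\big)$. Consider
\[
p_\theta(\xx)\propto(1+y_1^2)\exp\Big(\theta\,(1+y_1^2)^{-1/2}\Big),\qquad\theta^*=0.
\]
Assumption (M) holds and $p_0\in\PP_2$, but $\hat\theta_N\to4/\pi$ almost surely, in every dimension. Moreover, the uniform density has strictly smaller loss than $p_0$ at every point.

\paragraph{Dirichlet data.}
For the power barrier with $\kappa<2$, the Dirichlet density with parameter $\boldsymbol\alpha$ is recurrent if and only if $\min_k\alpha_k\ge\kappa$. Under the entropic barrier, Proposition~\ref{prop:dich}(b) therefore applies as soon as some $\alpha_k<1$. This is so in 30 of the 50 Dirichlet configurations in the robustness study of \citep{sms}.

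\subsection{Practical Guidance}
The entropic barrier is safe when the data density is known to have finite weighted Fisher information. When only a finite expected loss can be assumed, the square-root barrier is the least attenuating power barrier that is safe. Attenuation can cost efficiency. For the rate of an exponential distribution, the entropic, square-root and logarithmic barriers have asymptotic efficiencies $1$, $\pi/4$ and $1/2$.

\section{Conclusions}
The boundary condition of generalised score matching can be replaced by a condition on the weight, and we have identified that condition for three classes of data densities. For barrier weights, convexity supplies the cut-off functions needed to verify it. Our results concern positive $C^2$ densities and $C^2$ weights, so they do not cover non-smooth distance weights. We have shown that \eqref{eq:test} is necessary only for slack barriers. A geometric test that is exact for every barrier remains to be found.

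\appendix
\section{Supporting Lemmas}
For locally Lipschitz $f$ and locally bounded $F$, the inequality $Lf\le F$ means that $-\int\nabla f^\top D\nabla\zeta\le\int F\zeta$ for all non-negative compactly supported $\zeta\in H^1$. We use the maximum principle, Harnack's inequality and Schauder estimates \citep{gt}, together with the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:reg} If $V$ is continuous, an $L^2$ distributional solution of $Lf=Vf$ lies in $W^{2,r}_{\rm loc}$ for all $r<\infty$, and hence in $C^1$. It is $C^2$ if $V$ is constant \citep{agmon,gt}.
\item\label{f:kato} If $f\in W^{2,2}_{\rm loc}$, then $L|f|\ge\operatorname{sgn}(f)Lf$ \citep{kato}. If $f_1,f_2$ are locally Lipschitz and $Lf_1,Lf_2\le F$, then $L\min(f_1,f_2)\le F$.
\item\label{f:loc} If $Lf\le F$, then $Lf$ is a Radon measure. Hence, if $f$ is also constant on an open set $U$, then $Lf\le F\one_{\Omega\setminus U}$.
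\item\label{f:esa} For continuous $V\ge0$, the operator $-L+V$ is essentially self-adjoint on $C_c^\infty(\Omega)$ if and only if $Lf=(1+V)f$ has no non-zero distributional solution in $L^2$ \citep[Theorem X.26]{reed}.
\item\label{f:green} For $d\ge2$, the inverse of $1-L$ on $W_0$ has a symmetric kernel $G\ge0$ with $(1-L)G(\cdot,\zz)=\delta_{\zz}$ and $\int G(\xx,\zz)\dd\xx\le1$. The function $G(\cdot,\zz)$ is $C^2$ away from $\zz$ and tends to infinity at $\zz$ \citep{lsw,grig}. If a compactly supported measure $\mu\ge0$ is a bounded functional on $W_0$, then $G\mu=\int G(\cdot,\zz)\mu(\mathrm d\zz)$ is the solution in $W_0$ of $(1-L)G\mu=\mu$.
\end{enumerate}
We fix an increasing sequence $(U_n)$ of smooth connected open sets, relatively compact in $\Omega$, with union $\Omega$. We also fix a locally finite partition of unity $(\zeta_j)_{j\ge1}$ in $C_c^\infty(\Omega)$.

\begin{lemma}\label{lem:small}
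If $\vartheta:\Omega\to(0,\infty)$ is locally bounded away from zero, there is a smooth $e>0$ with $e+\gn e+|Le|\le\vartheta$.
\end{lemma}
\begin{proof}
Take $e=\sum_j\varepsilon_j\zeta_j$, with $\varepsilon_j>0$ so small that $\varepsilon_j\zeta_j$ satisfies the bound with $2^{-j}\vartheta$.
\end{proof}

\begin{lemma}\label{lem:sqrt}
Let $p\in\PP$. If $\sqrt p\in W_0$, then $p$ is recurrent. If $p$ is recurrent, then every $f\in W$ with $f^2/p$ bounded lies in $W_0$.
\end{lemma}
\begin{proof}
Let $u=\sqrt p$, and let $u_n\in C_c^\infty$ converge to $u$ in $W$ and almost everywhere. Put $\chi_n=\min(1,(u_n/u)_+)$. Then $\chi_n\to1$ almost everywhere, and
\[
u\gn{\chi_n}\le\gn{(u_n-u)}+(1-\chi_n)\gn u,
\]
which tends to zero in $L^2$. For the second claim, let $\chi_n$ be as in the definition of recurrence. Then $\chi_nf\in W_0$, and $\chi_nf\to f$ in $W$ because $\int f^2\gn{\chi_n}^2\to0$.
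\end{proof}

\begin{lemma}\label{lem:pot}
Let $p\in\PP$ be non-recurrent, and let $\eta\in C_c^\infty(U_1)$ be non-negative and non-zero. There is a bounded $C^2$ function $v\ge0$ with $\nabla\cdot(pD\nabla v)=-\eta$ and $0<\E_p\gn v^2<\infty$.
\end{lemma}
\begin{proof}
Let $v_n$ solve the equation in $U_n$ with zero boundary values, and extend it by zero. By the maximum principle, the $v_n$ are non-negative, increase with $n$, and attain their maxima on the support of $\eta$. For $n>k$, the difference $v_n-v_k$ solves the homogeneous equation in $U_k$. By Harnack's inequality, either $v_n\to\infty$ locally uniformly, or $v_n$ converges locally in $C^2$.

For $a>0$, testing the equation with $\chi=\min(1,v_n/a)$ gives $\E_p\gn\chi^2=a^{-1}\int\eta\chi\le a^{-1}\int\eta$. In the first case, letting $a\to\infty$ slowly with $n$ shows that $p$ is recurrent. So $v_n$ converges to a bounded solution $v$. Since $\E_p\gn{v_n}^2=\int\eta v_n$, Fatou's lemma gives $\E_p\gn v^2<\infty$. Finally, $v$ is not constant because $\eta\ne0$.
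\end{proof}

The remaining two lemmas concern $D=H^{-1}$.

\begin{lemma}\label{lem:breg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For compact $K\subset\Omega$ and $r>0$, there is $\varepsilon>0$ such that $B(\zz,\xx)\ge\varepsilon\norm{\zz-\xx}$ whenever $\xx\in K$, $\zz\in\Omega$ and $\norm{\zz-\xx}\ge r$.
\item For non-empty $A\subset\Omega$, the function $\rho_A=\inf_{\zz\in A}B(\zz,\cdot)$ is non-negative and locally Lipschitz, vanishes on $A$, and satisfies $L\rho_A\le d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $r<\operatorname{dist}(K,\partial\Omega)$. By strict convexity and compactness, $B$ has a positive minimum over $\xx\in K$ and $\norm{\zz-\xx}=r$. The claim follows because $B(\cdot,\xx)$ is convex and vanishes at $\xx$.

(b) On a closed ball in $\Omega$, part (a) allows us to restrict the infimum to a bounded subset of $A$. By \eqref{eq:breg}, the functions $B(\zz,\cdot)$ are then uniformly Lipschitz on the ball, so $\rho_A$ is Lipschitz there. Let $(\zz_i)$ be dense in that subset. By \eqref{eq:breg} and \ref{f:kato}, $L\min_{i\le n}B(\zz_i,\cdot)\le d$. These minima converge uniformly on the ball to $\rho_A$, with bounded gradients, so the weak inequality passes to the limit.
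\end{proof}

\begin{lemma}\label{lem:line}
Suppose that $\Omega\subset\{x_1>0\}$ contains an open box $Q=(0,\delta)\times Q'$. If $p\in\PP$ and $\int_0^\delta(H_{11}/p)\dd x_1\le C$ uniformly on $Q'$, then $p$ is not recurrent.
\end{lemma}
\begin{proof}
Let $\chi$ be Lipschitz and compactly supported. By Cauchy--Schwarz, $(\partial_1\chi)^2\le H_{11}\gn\chi^2$. Since $\chi$ vanishes near $x_1=0$, a second application gives $\chi^2\le C\int_0^\delta p\gn\chi^2\dd x_1$ on almost every line of $Q$ parallel to the first axis. Hence $\int_Q\chi^2\le C\delta\,\E_p\gn\chi^2$, which excludes recurrence.
\end{proof}

\section{Proof of Proposition~\ref{prop:dich}}
\begin{proof}
Put $f=\log(q/p)$. From \eqref{eq:S},
\begin{equation}\label{eq:diff}
T:=S(\cdot\,;q)-S(\cdot\,;p)=\frac12\gn f^2+\frac1p\nabla\cdot(pD\nabla f).
\end{equation}
(a) Since $\chi_n$ has compact support, integration by parts gives
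\[
\E_p[\chi_n^2T]=\frac12\E_p\norm{\chi_n\nabla f-2\nabla\chi_n}_D^2-2\E_p\gn{\chi_n}^2.
\]
For measurable $F\ge0$, Fatou's lemma and $\chi_n\le1$ give $\E_p[\chi_n^2F]\to\E_pF$. Applied to $T_+$ and $T_-$, this shows that the left-hand side tends to $\E_pT$. Applied to $\gn f^2$, together with the triangle inequality, it shows that the right-hand side tends to $\frac12\E_p\gn f^2$.

(b) With $v$ from Lemma~\ref{lem:pot}, take $q\propto(1+v)^2p$. Then $q\in\PP$ because $v$ is bounded, and \eqref{eq:diff} gives $T=-2\eta/(p(1+v))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}
By Proposition~\ref{prop:dich}, we must decide when all densities in $\PP_j$ are recurrent.

\subsection{Proof of part (a)}
A density $p\in\PP$ lies in $\PP_1$ exactly when $\sqrt p\in W$. If $W=W_0$, it is then recurrent by Lemma~\ref{lem:sqrt}.

Conversely, assume (P1) and let $w\in W$ be orthogonal to $W_0$. Then $Lw=w$, so $w\in C^2$. Take a smooth positive $e\in W$ from Lemma~\ref{lem:small}, and let $p\propto w^2+e^2$. Since $\gn{\sqrt{w^2+e^2}}^2\le\gn w^2+\gn e^2$, we have $p\in\PP_1$, so $p$ is recurrent. Lemma~\ref{lem:sqrt} gives $w\in W_0$, and hence $w=0$. \qed

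\subsection{Proof of part (b)}
\paragraph{(ii) implies (iii).} If $f\in L^2$ solves $Lf=(1+V)f$, then $h=|f|$ is locally Lipschitz and $Lh\ge h$, by \ref{f:reg} and \ref{f:kato}. So $f=0$, and \ref{f:esa} applies.

\paragraph{(iii) implies (i).} Let $p\in\PP_2$, $u=\sqrt p$ and $V=Lu/u$. Then $V$ is continuous, $\int|V|u^2<\infty$, and $u$ solves
\begin{equation}\label{eq:aux}
(-L+1+V_+)w=(1+V_-)u.
\end{equation}
Let $w_n\in H_0^1(U_n)$ solve \eqref{eq:aux} in $U_n$. The maximum principle gives $0\le w_n\le u$. Testing with $w_n$ then gives
\[
\norm{w_n}_W^2\le\int(1+V_-)uw_n\le\int(1+V_-)u^2<\infty.
\]
A subsequence converges weakly to some $w\in W_0$ that solves \eqref{eq:aux} in $\Omega$. The difference $u-w\in L^2$ solves the homogeneous equation, so it vanishes by (iii) and \ref{f:esa}. Thus $u\in W_0$, and $p$ is recurrent by Lemma~\ref{lem:sqrt}.

\paragraph{(i) implies (ii).} Suppose that $h\ne0$ is as in (ii). We construct a non-recurrent density in $\PP_2$. Even for smooth positive $h$, the density proportional to $h^2$ may have infinite expected loss. We therefore move the measure $Lh-h$ to isolated points, near which the density will be almost zero. The idea of trading a potential for many small holes comes from homogenisation \citep{cm}.

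\smallskip\noindent
\textbf{Claim 1.} \emph{There are a locally finite set $Z\subset\Omega$ and a $C^2$ solution $w$ of $Lw=w$ on $\Omega\setminus Z$ such that $w\to-\infty$ at each point of $Z$ and $0\ne w_+\in L^2$.}

\begin{proof}
Let $d\ge2$. Choose a compact $K$ and $\delta$ with $0<\delta<\int_Kh$. The distribution $\mu=Lh-h$ is a non-negative measure. Each $\mu_j=\zeta_j\mu$ is finite, and it is a bounded functional on $W_0$ because $h$ is locally Lipschitz. By \ref{f:green}, $G\mu_j\in L^1\cap W_0$.

If $\mu_j\ne0$, let $\nu$ be $\mu_j(\Omega)$ times the empirical measure of $n$ independent draws from $\mu_j/\mu_j(\Omega)$. Wherever $G\mu_j$ is finite, the law of large numbers gives $\E|G\mu_j-G\nu|\to0$ as $n\to\infty$. Moreover,
\[
\E|G\mu_j-G\nu|\le2G\mu_j,\qquad (G\mu_j-G\nu)_+^2\le G\mu_j\,|G\mu_j-G\nu|.
\]
By dominated convergence, we can choose a finitely supported measure $\nu_j\ge0$ on the support of $\zeta_j$ such that $f_j=G\mu_j-G\nu_j$ satisfies
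\[
\norm{f_j}_{L^1}+\norm{(f_j)_+}_{L^2}\le2^{-j}\delta.
\]
If $\mu_j=0$, take $\nu_j=0$. Let $Z$ be the union of the supports of the $\nu_j$, and put $w=h+\sum_jf_j$. Then $w_+\le h+\sum_j(f_j)_+\in L^2$ and $\int_Kw>0$.

Fix $U_i$, and choose $n$ such that the support of $\zeta_j$ misses $U_i$ for $j>n$. On $U_i$,
\[
w=\Big(h+\sum_{j\le n}G\mu_j\Big)+\sum_{j>n}f_j-\sum_{j\le n}G\nu_j.
\]
The first term solves $Lf=f$ weakly, hence classically. The second is an $L^1$-convergent series of solutions, so it is a classical solution by interior estimates. The last sum is a finite positive combination of Green functions with poles in $Z$. This proves the claim for $d\ge2$.

For $d=1$, take $Z=\emptyset$ and a point with $h(x_0)>0$. The function $Dh'$ is non-decreasing, and strictly increasing near $x_0$. After a reflection if necessary, there is $x_1>x_0$ at which $h$ and $h'$ are positive. Let $Lw=w$ with $w(x_0)=0$ and $w'(x_0)=\varepsilon>0$. Then $w<0$ to the left of $x_0$. For small $\varepsilon$, the function $h-w$ has positive value and slope at $x_1$. As $L(h-w)\ge h-w$, it remains positive and increasing to the right of $x_1$. Hence $0\ne w_+\in L^2$.
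\end{proof}

\noindent
\textbf{Claim 2.} \emph{There is a positive $u\in C^2(\Omega)\cap L^2$ with $uLu\in L^1$ and $\int uLu>0$.}

\begin{proof}
Fix a smooth $\Phi>0$ with $\Phi(t)=1$ for $t\le0$ and $\Phi(t)=t$ for $t\ge2$. With $e$ from Lemma~\ref{lem:small}, put $t=w/e$ and $u=e\,\Phi(t)$. Near $Z$ we have $u=e$, so $u$ extends to a positive $C^2$ function on $\Omega$. Also $u\le w_++Ce$, where $C$ denotes constants depending only on $\Phi$. Off $Z$,
\[
Lu=\Phi'(t)\,w+\big(\Phi(t)-t\Phi'(t)\big)Le+\frac{\Phi''(t)}{e}\norm{\nabla w-t\nabla e}_D^2.
\]
Considering $t\le0$, $0<t<2$ and $t\ge2$ separately, we obtain
\begin{equation}\label{eq:err}
|uLu-w_+^2|\le C\Big(\vartheta^2+\one_{\{0<w<2\vartheta\}}\gn w^2\Big).
\end{equation}
Let $K_j$ be the support of $\zeta_j$. The set $K_j\cap\{w>0\}$ stays away from $Z$, so $\gn w$ is bounded on it. Hence $\int_{K_j}\one_{\{0<w<2\varepsilon\}}\gn w^2\to0$ as $\varepsilon\to0$. By taking $\vartheta$ small enough on each $K_j$, we make the integral of the right-hand side of \eqref{eq:err} smaller than $\int w_+^2$. The claim follows.
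\end{proof}

The density $p\propto u^2$ lies in $\PP_2$, and $\E_pS(\xx;p)>0=\E_pS(\xx;1)$. By Proposition~\ref{prop:dich}(a) with $q\equiv1$, it is not recurrent. So (P2) fails. \qed

\subsection{Proof of part (c) and of the implications}
Suppose that the metric is complete, and let $r$ be the Riemannian distance from a fixed point. The functions $\chi_n=\min(1,(2-r/n)_+)$ have compact support by the Hopf--Rinow theorem, and $\gn{\chi_n}\le1/n$. So every density is recurrent.

Suppose that it is incomplete. Take a Cauchy sequence without a limit, pass to a subsequence with summable consecutive distances, and join its terms by polygonal paths of nearly minimal length. This gives segments $[\xx_j,\xx_{j+1}]$, $j\ge0$, whose lengths $\ell_j$ are summable and of which only finitely many meet any compact set.

Let $\boldsymbol\xi$ be a random vector with a smooth density supported in the unit ball, and let $\gamma_j:[0,1]\to\R^d$ be the segment from $\xx_j+\varepsilon_j\boldsymbol\xi$ to $\xx_{j+1}+\varepsilon_{j+1}\boldsymbol\xi$. For small enough $\varepsilon_j>0$, these segments lie in a fixed locally finite family of compact subsets of $\Omega$, and have lengths at most $\ell_j+2^{-j}$. For each $t$, the point $\gamma_j(t)$ is a translate of $((1-t)\varepsilon_j+t\varepsilon_{j+1})\boldsymbol\xi$. Changing variables from $\boldsymbol\xi$ to $\gamma_j(t)$ shows that the expected arc-length measure of $\gamma_j$ has a continuous density $\sigma_j$. Thus $\sigma=\sum_j\sigma_j$ is continuous and integrable, and by smooth approximation there are $p\in\PP$ and $C$ with $\sigma\le Cp$.

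For $\chi\in C_c^\infty(\Omega)$, integrating along the random path gives
\[
\E\,\chi(\xx_0+\varepsilon_0\boldsymbol\xi)\le\int\gn\chi\,\sigma\le C\big(\E_p\gn\chi^2\big)^{1/2}.
\]
By mollification, this also holds for compactly supported Lipschitz $\chi$. Hence $p$ is not recurrent, and (P3) fails.

Finally, (P3) implies (P2) by definition. Under (P2), a function in $W$ orthogonal to $W_0$ is an $L^2$ solution of $Lw=w$, so it vanishes by (iii). Hence $W=W_0$, which is (P1). \qed

\section{Proof of Theorem~\ref{thm:barrier}}
For $a,R>0$, let $A=\{\zz\in\Omega:\norm\zz>R\}$ and $\chi_{a,R}=\min(1,\rho_A/a)$, with $\rho_\emptyset=\infty$. By Lemma~\ref{lem:breg} and \ref{f:kato},
\begin{equation}\label{eq:far}
L\chi_{a,R}\le d/a,\qquad\chi_{a,R}(\xx)=0\ \text{ for }\norm\xx>R.
\end{equation}
For fixed $a$, Lemma~\ref{lem:breg}(a) shows that $\chi_{a,R}=1$ on any given compact set once $R$ is large.

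\subsection{Proof of part (a)}
By Theorem~\ref{thm:general}(a) and truncation, it suffices to show that every bounded $f\in W$ lies in $W_0$.

Put $\eta_M=(1-\max_i|y_i|/M)_+$. By \eqref{eq:mirror}, $\gn{\eta_M}^2\le M^{-2}\sum_iH_{ii}\one_{\{|y_i|<M\}}$ almost everywhere. Along a line parallel to the $i$th axis, $y_i$ is increasing with derivative $H_{ii}$, so $\int H_{ii}\one_{\{|y_i|<M\}}\dd x_i\le2M$. Therefore
\begin{equation}\label{eq:eta}
\int_{\norm\xx\le R}\gn{\eta_M}^2\le\frac{2d(2R)^{d-1}}M.
\end{equation}
By hypothesis, $\{\xx\in\Omega:\norm\xx\le R,\ \max_i|y_i|\le M\}$ is compact for all $R$ and $M$. If $f$ vanishes outside a bounded set, it follows that $f\eta_M\in W_0$, and $f\eta_M\to f$ in $W$ by \eqref{eq:eta}. So such an $f$ lies in $W_0$.

For general bounded $f\in W$, write $\chi=\chi_{a,R}$ and $f_M=f\eta_M$. Test \eqref{eq:far} with $\zeta f_M^2(1-\chi)$, where $\zeta\in C_c^\infty(\R^d)$ takes values in $[0,1]$ and equals $1$ near $\{\norm\xx\le R\}$. This gives
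\[
\int f_M^2\gn\chi^2\le\frac da\int f^2+2\int_{\norm\xx\le R}|f_M|(1-\chi)\gn{f_M}\gn\chi.
\]
Apply $2st\le\frac12s^2+2t^2$ with $s=|f_M|\gn\chi$, and let $M\to\infty$ using \eqref{eq:eta}. We obtain
\[
\int f^2\gn\chi^2\le\frac{2d}a\int f^2+4\int(1-\chi)^2\gn f^2.
\]
So $f\chi\in W$, and $f\chi\in W_0$ by the previous paragraph. Dominated convergence gives $\limsup_{R\to\infty}\norm{f-f\chi}_W^2\le(2d/a)\int f^2$. As $a$ is arbitrary, $f\in W_0$. \qed

\subsection{Proof of part (b)}
We verify condition (ii) of Theorem~\ref{thm:general}. Suppose that $h\ne0$ is as in that condition, and choose $\tau>0$ with $v=(h-\tau)_+\ne0$. Then $v\in L^1\cap L^2$, because $v\le\min(h,h^2/\tau)$. The measure $Lv$ is non-negative by \ref{f:kato}, and it equals $Lh$ on the open set $\{v>0\}$. Hence $Lv\ge v$.

Choose a compact $K$ with $I=\int_Kv>0$. Then choose $a$ with $(d/a)\int v\le I/2$, and $R$ with $\chi_{a,R}=1$ on $K$. Write $E_c=\{\xx\in\Omega:\norm\xx\le R,\ \rho(\xx)\le c\}$.

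\smallskip\noindent
\textbf{Claim.} \emph{For all small $c>0$, we have $\int_{E_c}v\ge Ic/(2d)$.}

\begin{proof}
Let $A_n=\{\zz\in\Omega:\operatorname{dist}(\zz,\partial\Omega)<1/n\}$. The functions $\rho_{A_n}$ increase with $n$. By Lemma~\ref{lem:breg}(a), there is $c_*>0$ with $\rho_{A_n}\ge c_*$ on $K$ for large $n$. For such $n$ and $c\le c_*$, the function
\[
\chi=\min(\chi_{a,R},\ \rho_{A_n}/c)
\]
is non-negative, Lipschitz and compactly supported, and it equals $1$ on $K$. By Lemma~\ref{lem:breg}(b), \ref{f:kato} and \ref{f:loc}, we have $L\min(1,\rho_{A_n}/c)\le(d/c)\one_{\{\rho_{A_n}\le c\}}$. Combining this with \eqref{eq:far} by the same two facts gives
\[
L\chi\le\frac da+\frac dc\one_{E_{c,n}},\qquad E_{c,n}=\{\norm\xx\le R,\ \rho_{A_n}\le c\}.
\]
Test $Lv\ge v$ with $\chi$. Test the last inequality with $v$ times a $[0,1]$-valued cut-off equal to $1$ near the support of $\chi$. Together these give
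\[
I\le\int\chi v\le-\int\nabla\chi^\top D\nabla v\le\frac I2+\frac dc\int_{E_{c,n}}v.
\]
The sets $E_{c,n}$ decrease with $n$, so it remains to show that their intersection lies in $E_c$. If $\xx$ lies in all of them, there are $\zz_n\in A_n$ with $B(\zz_n,\xx)\le c+1/n$. These points are bounded by Lemma~\ref{lem:breg}(a), so they accumulate at some $\zz\in\partial\Omega$. Lower semicontinuity gives $B(\zz,\xx)\le c$.
\end{proof}

In particular, $\VV_R(c)>0$ for all $c>0$. Put $c_j=2^{-j}$ and $\lambda_j=c_j^2/\VV_R(c_j)$. As $\VV_R$ is non-decreasing, \eqref{eq:test} implies $\sum_j\lambda_j=\infty$. For a finite set $J$ of large indices, put
\[
\Lambda=\sum_{j\in J}\lambda_j,\qquad F=\sum_{j\in J}\frac{\lambda_j}{c_j}\one_{E_{c_j}}.
\]
The claim gives $\int Fv\ge I\Lambda/(2d)$. Since the sets $E_c$ are nested,
\[
\int F^2\le2\sum_{i\le j}\frac{\lambda_i\lambda_j}{c_ic_j}\VV_R(c_j)=2\sum_{i\le j}\lambda_i\frac{c_j}{c_i}\le4\Lambda,
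\]
where $i,j\in J$. By Cauchy--Schwarz, $\Lambda\le(4d\norm v_{L^2}/I)^2$ for every such $J$. This contradicts $\sum_j\lambda_j=\infty$.

In the two special cases of the theorem, $\rho\equiv\infty$, so $\VV_R\equiv0$ and \eqref{eq:test} holds. \qed

\section{Proof of Theorem~\ref{thm:poly}}
\paragraph{Sufficiency in (a).} The hypothesis says that $\omega'(0+)=-\infty$. For fixed $\xx_0\in\Omega$,
\[
\nabla\phi(\xx)^\top(\xx_0-\xx)=\sum_k\omega'(s_k(\xx))\big(s_k(\xx_0)-s_k(\xx)\big).
\]
As $\xx\to\zz\in\partial\Omega$, the terms with $s_k(\zz)=0$ tend to $-\infty$ and the others converge. So Theorem~\ref{thm:barrier}(a) applies.

\paragraph{Sufficiency in (b).} We show that $\int_0^1(\omega')^2=\infty$ implies \eqref{eq:test}. If $\omega(0+)=\infty$, then $\rho\equiv\infty$. Otherwise, put
\[
b(s)=\omega(0+)-\omega(s)+s\omega'(s)=\int_0^st\,\omega''(t)\dd t.
\]
The divergence $B$ is the sum over $k$ of the non-negative Bregman divergences of $\omega$. Hence $\rho\ge\min_kb(s_k)$, and so $\VV_R(b(s))\le C_Rs$. Choose $s_*>0$ with $b(s_*)\le1$. Substituting $c=b(s)$ and using Fubini's theorem,
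\begin{align*}
C_R\int_0^1\frac{c\dd c}{\VV_R(c)}\ge\int_0^{s_*}b\,\omega''
&=\frac12\int_0^{s_*}\!\!\int_0^{s_*}\min(s,t)\,\omega''(s)\omega''(t)\dd s\dd t\\
&=\frac12\int_0^{s_*}\big(\omega'(s_*)-\omega'(s)\big)^2\dd s=\infty.
\end{align*}

\paragraph{Necessity in (a) and (b).} Suppose that $\int_0^1(\omega')^2<\infty$, which holds in particular if $\int_0^1\omega''<\infty$. We construct a non-recurrent $p\in\PP_2$, which also lies in $\PP_1$ in the latter case.

The problem is invariant under affine changes of coordinates. Since no inequality is redundant, we may assume that $s_1=x_1$ and that all other slacks are positive at the origin. Then $\phi=\omega(x_1)+\psi$, with $\psi$ of class $C^4$ near the origin of $\R^d$. Near the origin, $y_1=\omega'(x_1)+O(1)$, and every $H_{ij}$ other than $H_{11}$ is bounded. The Hessian of $\psi$ in $(x_2,\dots,x_d)$ is positive definite, because the gradients of the slacks span $\R^d$. With $\yy'=(y_2,\dots,y_d)$, the pair $(x_1,\yy')$ is therefore a $C^3$ coordinate system on a small ball $O$ about the origin.

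Choose smooth non-negative cut-offs $\zeta(x_1)$ and $\eta(\yy')$, equal to $1$ near the origin, whose product has compact support in $O$. For $d=1$, take $\eta=1$. Put
\[
u_1=\zeta(x_1)\,\eta(\yy')\sqrt{1+y_1^2}\quad\text{on }O\cap\Omega,\qquad u_1=0\quad\text{elsewhere}.
\]
Then $u_1\in C^2(\Omega)\cap L^2$. Where $x_1$ is small, $\zeta=1$, and \eqref{eq:mirror} gives
\[
|u_1Lu_1|\le C\Big(\frac{H_{11}}{1+y_1^2}+1+y_1^2\Big),\qquad\gn{u_1}^2\le C\big(H_{11}+1+y_1^2\big).
\]
The rest of the support of $u_1$ is relatively compact in $\Omega$. Since $H_{11}=\partial_1y_1$, on every line parallel to the first axis we have
\begin{equation}\label{eq:pi}
\int\frac{H_{11}}{1+y_1^2}\dd x_1\le\pi.
\end{equation}
Hence $u_1Lu_1\in L^1$. If $\int_0^1\omega''<\infty$, then also $u_1\in W$.

Take $e$ from Lemma~\ref{lem:small}, with $\vartheta$ such that $\vartheta(\vartheta+u_1+|Lu_1|)$ is integrable. The density $p\propto(u_1+e)^2$ lies in $\PP_2$, and in $\PP_1$ if $u_1\in W$. Near the origin, $p$ is at least a constant multiple of $1+y_1^2$. By \eqref{eq:pi} and Lemma~\ref{lem:line}, it is not recurrent.

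\paragraph{Part (c).} We apply Theorem~\ref{thm:general}(c). The metric is $\sum_k\omega''(s_k)\,\mathrm ds_k^2$, so the length of a path lies between the maximum and the sum over $k$ of $\int\sqrt{\omega''(s_k)}\,|\mathrm ds_k|$. If the stated integrals diverge, each slack stays in a compact subset of $(0,\infty)$ on each metric ball. Metric balls are then relatively compact, and the metric is complete. If the integral at zero converges, a segment ending on $\partial\Omega$ has finite length. If $\Omega$ is unbounded and the integral at infinity converges, a ray in $\Omega$ has finite length. In both cases the metric is incomplete. \qed

\section{Proof of Corollary~\ref{cor:exp} and Details of the Examples}\label{app:ex}
\begin{proof}
Under (P$j$), the density $p=p_{\ttheta^*}$ is recurrent. Proposition~\ref{prop:dich}(a) applies to $q=\exp(\ttheta^\top\boldsymbol t+\beta)$ for every $\ttheta$, whether or not $q$ is integrable. It shows that $\ttheta^*$ minimises $\frac12\ttheta^\top(\E_p\Gamma)\ttheta+(\E_p\boldsymbol g)^\top\ttheta$. Hence $\ttheta^*$ is the limit of $\hat\ttheta_N$.

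If (P$j$) fails, take a non-recurrent $p\in\PP_j$ and $v$ from Lemma~\ref{lem:pot}. The family $p_\theta\propto\exp(\theta v)\,p$ has $\Gamma=\gn v^2$ and $g=-\eta/p$, so (M) holds at $\theta^*=0$. The limit of $\hat\theta_N$ is $(\int\eta)/\E_p\gn v^2>0$.
\end{proof}

\paragraph{The entropic example.} By \eqref{eq:mirror},
\[
S(\xx;p_0)=\frac{2H_{11}}{(1+y_1^2)^2}>0,\qquad\Gamma=\frac{y_1^2H_{11}}{(1+y_1^2)^3},\qquad g=-\frac{H_{11}}{(1+y_1^2)^{5/2}}.
\]
On each chord parallel to the first axis, $y_1$ increases from $-\infty$ to $\infty$. Hence $\E_{p_0}[H_{11}F(y_1)]=C\int_\R(1+y^2)F(y)\dd y$ for $F\ge0$, with $C$ independent of $F$. The three expectations are $2\pi C$, $\pi C/2$ and $-2C$, so $\hat\theta_N\to4/\pi$. The uniform density has loss zero.

\paragraph{The Dirichlet example.} Here $p\propto\prod_ks_k^{\alpha_k-1}$ on the simplex polytope. Suppose that $\alpha_1<\kappa$, and take coordinates with $s_1=x_1$. Near an interior point of that facet, $H_{11}/p\le Cx_1^{\kappa-1-\alpha_1}$, so Lemma~\ref{lem:line} applies.

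Suppose instead that all $\alpha_k\ge\kappa$, and put $\chi_n=\prod_k\min\big(1,(2+\log s_k/\log n)_+\big)$. We have $\gn{s_k}^2\le s_k^{2-\kappa}$, because $H\succeq s_k^{\kappa-2}\nabla s_k\nabla s_k^\top$. The marginal density of $s_k$ is $O(s^{\alpha_k-1})$ near zero. Therefore
\[
\E_p\gn{\chi_n}^2\le\frac C{(\log n)^2}\sum_k\int_{n^{-2}}^{n^{-1}}s^{\alpha_k-\kappa-1}\dd s\longrightarrow0.
\]

\paragraph{The efficiencies.} By scaling, take an exponential distribution of unit rate, whose Fisher information is $1$. For $D=x^\gamma$, the estimating function is $\gamma x^{\gamma-1}-x^\gamma$, and its variance is $\gamma^2\E x^{2\gamma-2}$. The efficiency is therefore $(\E x^\gamma)^2/(\gamma^2\E x^{2\gamma-2})$, which equals $1$, $\pi/4$ and $1/2$ for $\gamma=1$, $3/2$ and $2$.

\end{document}
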